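# On the worst-case optimal speed of circulant and skew-circulant splitting methods for Hermitian Toeplitz Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the circulant and skew-circulant splitting (CSCS) iteration for $AX+XB=C$ can be accelerated. We assume that $A$ and $B$ are Hermitian Toeplitz matrices whose splitting factors have eigenvalues in $[a,a+w_A]$ and $[b,b+w_B]$, with $\theta=a+b>0$. We consider all methods that start from zero and apply, in each half-step, a function of the two circulant factors or of the two skew-circulant factors. Variable shifts and Krylov acceleration are included. In the worst case over all orders, the least number of half-steps giving a relative residual $\varepsilon$ is
$$\big(\tfrac12+o(1)\big)\sqrt{\kappa_*}\,\ln(1/\varepsilon),\qquad \kappa_*=1+\max(w_A,w_B)/\theta,$$
as $\kappa_*\to\infty$ and $\varepsilon\to0$. The CSCS iteration with its best constant shift is governed by $1+(w_A+w_B)/\theta$ instead. Thus, for $w_A=w_B$, its worst-case rate can be improved asymptotically by the factor $\sqrt2$, and by no more. The lower bound uses real symmetric Toeplitz matrices of order $n$ and holds during the first $n^{1-\delta}$ half-steps, for any fixed $\delta\in(0,1)$ and large $n$.

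## 1. Introduction

The continuous Sylvester equation is the matrix equation
$$AX+XB=C, \tag{1.1}$$
with data $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{m\times m}$ and $C\in\mathbb C^{n\times m}$. It is uniquely solvable when no eigenvalue of $A$ is the negative of an eigenvalue of $B$. Its applications in control theory and differential equations, and the main direct and iterative solvers, are surveyed in [10].

A Toeplitz matrix is the sum of a circulant and a skew-circulant matrix, and both summands are diagonalized by fast Fourier transforms (FFTs). Ng [9] used this to define the CSCS iteration for Toeplitz linear systems. A two-parameter variant appears in [1] and shifted variants appear in [7]. Liu, Zhang, Ferreira and Zhang [8] extended the iteration to (1.1) with Toeplitz $A$ and $B$. They bounded its convergence factor in terms of the eigenvalues of the splitting factors and gave the shift that minimizes their bound. It is natural to ask whether a different use of the same FFT-based half-steps can do better.

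Two lines of earlier work bear on this question. Arjevani and Shamir [2] proved lower bounds of order $\sqrt\kappa\ln(1/\varepsilon)$, with $\kappa$ a condition number, for methods that treat two summands separately; see also [13]. Their quadratic examples consist of two interlocking block diagonal matrices, each with two eigenvalues. These examples are not CSCS splittings, whose eigenvectors are prescribed, and the constants in [2] do not resolve a factor such as $\sqrt2$.

On the other side, for right-hand sides of low rank, Galerkin projection onto tensor products of Krylov subspaces is governed by an effective condition number smaller than that of the Kronecker sum [11, 6]. Our $\kappa_*$ is the analogue of that number. A related factor $\sqrt d$ occurs in polynomial approximation in $d$ variables [12]. These results do not provide a splitting iteration for a full right-hand side.

In this paper we answer the question, to leading order, for Hermitian $A$ and $B$ with given spectral intervals for the splitting factors and $\theta>0$. We first give a method that attains the rate associated with $\kappa_*$ for every right-hand side. It clips the large eigenvalues of the splitting matrices and corrects the resulting error by polynomial smoothing. We then prove a matching lower bound for all methods built from CSCS half-steps. The main work in the lower bound is to construct a circulant and a skew-circulant reflection whose product has an eigenvalue in every arc of length $n^{-1+\delta}$.

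The same construction gives a result for non-Hermitian matrices when only the spectral rectangle used in [8] is known. The rate found in [8] is then optimal for two families of rectangles, and is within a factor $2/\sqrt3$ of optimal for all the others.

Section 2 gives the definitions and section 3 describes the clipped iteration. Upper and lower bounds are proved in section 4, using the examples constructed in section 5. All statements concern exact arithmetic.

## 2. Basic definitions and preliminary results

We write $\lambda(K)$ for the spectrum of $K$, $\rho(K)$ for its spectral radius and $\|\cdot\|$ for the 2-norm. The symbol $\preceq$ denotes the positive semi-definite order. A *reflection* is a Hermitian unitary matrix.

Every Toeplitz matrix $T$ has a unique splitting $T=C_T+S_T$ in which $C_T$ is circulant, $S_T$ is skew-circulant and the two have the same diagonal [9]. Both factors are normal, and they are Hermitian if $T$ is. Stacking columns turns (1.1) into $\mathscr A\mathbf x=\mathbf c$, where
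$$\mathscr A=\widetilde C+\widetilde S,\qquad \widetilde C=I\otimes C_A+C_B^T\otimes I,\qquad \widetilde S=I\otimes S_A+S_B^T\otimes I .$$
The CSCS iteration with shift $\gamma>0$ (the sum $\alpha+\beta$ of [8]) is
$$\begin{cases}(\gamma I+\widetilde C)\mathbf x^{(k+\frac12)}=(\gamma I-\widetilde S)\mathbf x^{(k)}+\mathbf c,\\ (\gamma I+\widetilde S)\mathbf x^{(k+1)}=(\gamma I-\widetilde C)\mathbf x^{(k+\frac12)}+\mathbf c.\end{cases} \tag{2.1}$$
Its iteration matrix is
$$\mathscr M_\gamma=(\gamma I+\widetilde S)^{-1}E_\gamma(\gamma I+\widetilde S),\qquad E_\gamma=(\gamma I-\widetilde C)(\gamma I+\widetilde C)^{-1}(\gamma I-\widetilde S)(\gamma I+\widetilde S)^{-1}. \tag{2.2}$$

**Theorem 2.1** ([8, Theorems 4.1 and 4.3]). *Suppose that the eigenvalues of $\widetilde C$ and $\widetilde S$ lie in*
$$\Omega=\{z:\ \theta_{\min}\le\operatorname{Re}z\le\theta_{\max},\ |\operatorname{Im}z|\le\eta\},\qquad\theta_{\min}>0 .$$
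*Put $\tilde\eta=\sqrt{\theta_{\min}(\theta_{\max}-\theta_{\min})/2}$. For a suitable $\gamma$, depending only on $\Omega$, we have $\rho(\mathscr M_\gamma)\le\sigma^\star$, where*
$$\sigma^\star=\begin{cases}\dfrac{\theta_{\min}+\theta_{\max}-2\sqrt{\theta_{\min}\theta_{\max}-\eta^2}}{\theta_{\min}+\theta_{\max}+2\sqrt{\theta_{\min}\theta_{\max}-\eta^2}}&\text{for }\eta<\tilde\eta,\\[14pt] \dfrac{\sqrt{\theta_{\min}^2+\eta^2}-\theta_{\min}}{\sqrt{\theta_{\min}^2+\eta^2}+\theta_{\min}}&\text{for }\eta\ge\tilde\eta.\end{cases}$$

We compare (2.1) with the following class of methods.

**Definition 2.2.** A *half-step* is a map
$$Y\mapsto\sum_{\lambda,\mu}f(\lambda,\mu)\,P_\lambda YQ_\mu .$$
Here $f$ is any complex function, and $P_\lambda,Q_\mu$ are the spectral projectors either of $C_A,C_B$ or of $S_A,S_B$. A *CSCS-type method* starts with $Y_0=C$ and obtains $Y_j$ by applying a half-step to a linear combination of $Y_0,\dots,Y_{j-1}$. Its approximation after $j$ half-steps is a linear combination of $Y_0,\dots,Y_j$. All choices may depend on $A$, $B$ and $C$ in any way.

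Given the values of $f$, a half-step costs a two-dimensional FFT, its inverse and entrywise products. A product with $\mathscr A$ takes two half-steps. Starting from $\mathbf x^{(0)}=0$, each line of (2.1) takes one. Indeed, $(\gamma I-\widetilde S)\mathbf x^{(k)}$ equals $2\gamma\mathbf x^{(k)}$ minus the previous right-hand side, and similarly for $\widetilde C$.

The class therefore contains CSCS with variable, complex or adaptive shifts, its extrapolated versions, and Krylov methods preconditioned by these, all started from zero. It does not contain methods that use other circulant preconditioners, or that treat a solve with $A+\alpha I$ as a single step.

Fix real $a,b$ with $\theta=a+b>0$, and $w_A,w_B\ge0$ with $w=\max(w_A,w_B)>0$. Let $\mathcal T$ be the set of pairs $(A,B)$ of Hermitian Toeplitz matrices, of any orders, such that
$$\lambda(C_A)\cup\lambda(S_A)\subset[a,a+w_A],\qquad \lambda(C_B)\cup\lambda(S_B)\subset[b,b+w_B].$$
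Put
$$\kappa=1+\frac{w_A+w_B}{\theta},\qquad \kappa_*=1+\frac w\theta,\qquad \tau(x)=\frac{\sqrt x-1}{\sqrt x+1}.$$
For $x>1$ we have $\ln(1/\tau(x))=2\operatorname{artanh}(x^{-1/2})=2\operatorname{arsinh}((x-1)^{-1/2})$, so
$$\frac2{\sqrt x}\le\ln\frac1{\tau(x)}\le\frac2{\sqrt{x-1}}. \tag{2.3}$$

On $\mathcal T$, Theorem 2.1 gives $\sigma^\star=\tau(\kappa)^2$. No constant shift does better on all of $\mathcal T$, as the scalar cases $\widetilde C=\widetilde S=\theta I$ and $\widetilde C=\widetilde S=\kappa\theta I$ show. Thus, in the long run, (2.1) needs between $\frac12\sqrt{\kappa-1}$ and $\frac12\sqrt\kappa$ half-steps per unit of $\ln(1/\varepsilon)$ in the worst case.

Let $N(\varepsilon)$ be the least $j$ with the following property: for every $(A,B)\in\mathcal T$ and every $C$, some CSCS-type method produces in at most $j$ half-steps a matrix $X$ with
$$\|C-AX-XB\|_F\le\varepsilon\|C\|_F .$$
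This is the stopping criterion used in [8].

## 3. Clipped CSCS iteration

Let $(A,B)\in\mathcal T$. Apply the function $x\mapsto\min(x,\theta+w)$ to $\widetilde C$ and $\widetilde S$, and call the results $\widehat C$ and $\widehat S$. Put $\widehat{\mathscr A}=\widehat C+\widehat S$. In an FFT implementation this only changes the two stored arrays of eigenvalues.

The spectra of $\widehat C$ and $\widehat S$ lie in $[\theta,\kappa_*\theta]$. The perturbation $\mathscr A-\widehat{\mathscr A}$ may have a norm comparable to $\|\mathscr A\|$. Because of the Kronecker structure, it nevertheless changes the inverse very little.

**Lemma 3.1.** $\ 0\preceq\widehat{\mathscr A}^{-1}-\mathscr A^{-1}\preceq\dfrac1{2w}I$.

*Proof.* The matrices $C_A'=C_A-aI$, $S_A'=S_A-aI$, $C_B'=(C_B-bI)^T$ and $S_B'=(S_B-bI)^T$ have spectra in $[0,w]$. For $x,y\in[0,w]$,
$$\max(x+y-w,0)\le\frac{x+y}2\qquad\text{and}\qquad\max(x+y-w,0)\le\frac{xy}w ,$$
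the latter because $(w-x)(w-y)\ge0$. Apply these inequalities to the commuting pair $I\otimes C_A'$, $C_B'\otimes I$, and to the corresponding skew-circulant pair.

For $\Delta=\mathscr A-\widehat{\mathscr A}$, the first inequality gives $0\preceq\Delta\preceq\frac12\mathscr A$. The second gives
$$w\Delta\preceq C_B'\otimes C_A'+S_B'\otimes S_A'\preceq(C_B'+S_B')\otimes(C_A'+S_A')\preceq\tfrac14(\mathscr A-2\theta I)^2\preceq\tfrac14\mathscr A^2 .$$
The third step is the inequality $PQ\preceq\frac14(P+Q)^2$ for the commuting matrices $P=I\otimes(C_A'+S_A')$ and $Q=(C_B'+S_B')\otimes I$.

The matrix $D=\mathscr A^{-1/2}\Delta\mathscr A^{-1/2}$ satisfies $0\preceq D\preceq\frac12I$. Hence $0\preceq(I-D)^{-1}-I\preceq2D$. Multiplying on both sides by $\mathscr A^{-1/2}$, we obtain
$$0\preceq\widehat{\mathscr A}^{-1}-\mathscr A^{-1}\preceq2\mathscr A^{-1}\Delta\mathscr A^{-1}\preceq\frac1{2w}I.\qquad\square$$

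Lemma 3.1 plays the role of the approximation property in multigrid theory [4], and we combine it with a smoother in the usual way. Let $\Lambda=4\theta\kappa_*$, so that $\|\mathscr A\|\le\Lambda$. For $\nu\ge2$ let $T_\nu$ be the Chebyshev polynomial, and put
$$F_\nu(x)=\frac{\Lambda\,\big(1-T_\nu(1-2x/\Lambda)\big)}{2\nu^2x},\qquad g_\nu(x)=\frac{1-F_\nu(x)}x .$$
Since $F_\nu(0)=1$, the function $g_\nu$ is a polynomial of degree $\nu-2$. Moreover,
$$0\le xF_\nu(x)\le\Lambda/\nu^2\qquad(0\le x\le\Lambda). \tag{3.1}$$

**Clipped CSCS iteration method.** *Given integers $k\ge1$ and $\nu\ge2$, put $\gamma=\theta\sqrt{\kappa_*}$ and $\mathbf x=0$, and repeat the following cycle.*

1. *Compute $\mathbf r=\mathbf c-\mathscr A\mathbf x$.*
2. *Run $k$ iterations of (2.1) from zero, with $\widehat C,\widehat S,\mathbf r$ in place of $\widetilde C,\widetilde S,\mathbf c$. Add the result to $\mathbf x$.*
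3. *Replace $\mathbf x$ by $\mathbf x+g_\nu(\mathscr A)(\mathbf c-\mathscr A\mathbf x)$.*

This is a CSCS-type method, and one cycle takes $2(k+\nu)$ half-steps. Its parameters depend only on the spectral intervals, and it stores $O(mn)$ numbers.

## 4. Convergence results

We begin with the upper bound.

**Theorem 4.1.** *Let $(A,B)\in\mathcal T$. One cycle of the clipped CSCS iteration multiplies the norm of the residual by at most*
$$\frac{2\kappa_*}{\nu^2}\Big(\tau(\kappa_*)^{2k}+\frac1{\kappa_*-1}\Big).$$

*Proof.* Let $\mathscr M$ and $E$ be the matrices (2.2) formed with $\widehat C$ and $\widehat S$. Then
$$\|E\|\le\sigma:=\tau(\kappa_*)^2=\Big(\frac{\gamma-\theta}{\gamma+\theta}\Big)^2 .$$
Step 2 adds $\mathscr P\mathbf r$ to $\mathbf x$, where $\mathscr P=(I-\mathscr M^k)\widehat{\mathscr A}^{-1}$. Direct multiplication shows that
$$2\gamma\widehat{\mathscr A}=(\gamma I+\widehat C)(I-E)(\gamma I+\widehat S).$$
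Therefore
$$\widehat{\mathscr A}^{-1}-\mathscr P=2\gamma(\gamma I+\widehat S)^{-1}E^k(I-E)^{-1}(\gamma I+\widehat C)^{-1},$$
and
$$\|\widehat{\mathscr A}^{-1}-\mathscr P\|\le\frac{2\gamma\sigma^k}{(\gamma+\theta)^2(1-\sigma)}=\frac{\sigma^k}{2\theta}.$$
The residual after the cycle is $F_\nu(\mathscr A)\mathscr A(\mathscr A^{-1}-\mathscr P)\mathbf r$. By (3.1) and Lemma 3.1, its norm is at most
$$\frac{4\theta\kappa_*}{\nu^2}\Big(\frac{\sigma^k}{2\theta}+\frac1{2w}\Big)\|\mathbf r\|.$$
Since $w=\theta(\kappa_*-1)$, this is the stated bound. $\square$

For the lower bound we use summands with two eigenvalues, as in [2]. Their interlocking block structure is replaced by a condition on the spectrum of a product of two reflections. The reduction to $2\times2$ blocks below is classical [5].

**Lemma 4.2.** *Let $J\ge1$ be an integer. Let $U,V$ be reflections such that every open arc of the unit circle of length $\pi/(12J+1)$ contains an eigenvalue of $VU$. Let $\zeta_1\ne\zeta_2$ have positive real parts, put $g=(\zeta_1-\zeta_2)/2$, and let*
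$$G=\operatorname{Re}(\zeta_1+\zeta_2)I+gU+\bar gV .$$
*Define $\tau\in(0,1)$ by*
$$\frac{2\tau}{1-\tau^2}=\frac{|\zeta_1-\zeta_2|}{2\sqrt{\operatorname{Re}\zeta_1\operatorname{Re}\zeta_2}}. \tag{4.1}$$
*Then there is a unit vector $c$ such that*
$$\|c-G\,\Phi(U,V)c\|\ge\tfrac12\tau^{j+1}$$
*for all $0\le j<J$ and all polynomials $\Phi$ of degree at most $j$ in two noncommuting variables.*

*Proof.* For $z\neq0$ put
$$U(z)=\begin{pmatrix}0&z^{-1}\\z&0\end{pmatrix},\qquad V(z)=\begin{pmatrix}0&z\\z^{-1}&0\end{pmatrix}. \tag{4.2}$$
Let $G(z)$ and $\Phi(z)$ be obtained by substituting these matrices for $U$ and $V$.

Suppose that $VUy=z^2y$, with $\|y\|=1$ and $z^4\ne1$. Then $Vy=z^{-2}Uy$, so $Uy$ is an eigenvector of the unitary matrix $VU$ for the eigenvalue $z^{-2}$. The vectors $y$ and $z^{-1}Uy$ are thus orthonormal. They span a plane on which $U$ and $V$ act by (4.2).

Let $L=12J+1$. Consider the open arcs of length $\pi/L$ centred at the arguments $4\pi(l+\frac18)/L$, for $0\le l<L$. Since $L$ is odd, these arcs and their complex conjugates are pairwise disjoint. Choose an eigenvalue $z_l^2$ of $VU$ in the $l$-th arc, with $\arg z_l$ within $\pi/(4L)$ of $2\pi(l+\frac18)/L$. The corresponding $L$ planes are mutually orthogonal. Every point of the circle is within arc length $5\pi/(4L)$ of some $z_l$.

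Let $\omega$ be the Poisson probability measure on the circle for the point $\tau$. Let $T\ge0$ be a trigonometric polynomial of degree at most $2J$. Bernstein's inequality $|T'|\le2J\max T$ gives
$$\max_lT(z_l)\ge\Big(1-\frac{5\pi J}{2L}\Big)\max T\ge\frac14\int T\,d\omega .$$
The set of such $T$ with $\int T\,d\omega=1$ is compact and convex. By the minimax theorem, there are weights $\mu_l\ge0$ with sum 1 such that
$$\sum_l\mu_lT(z_l)\ge\frac14\int T\,d\omega\qquad\text{for all such }T. \tag{4.3}$$

A computation gives
$$\det G(z)=4\operatorname{Re}\zeta_1\operatorname{Re}\zeta_2-|g|^2(z-z^{-1})^2,$$
which vanishes at $z=\tau$. Choose a unit vector $e\in\mathbb C^2$ with $e^*G(\tau)=0$. Let $c$ have coordinates $\sqrt{\mu_l}\,e$ in the $l$-th plane, and no other components.

Given $\Phi$, the function $f(z)=e^*\big(I-G(z)\Phi(z)\big)e$ is a Laurent polynomial with exponents between $-j-1$ and $j+1$. It satisfies $f(\tau)=1$. Apply (4.3) to $|f|^2$, and Poisson's formula to the polynomial $z^{j+1}f(z)$. This yields
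$$\|c-G\Phi(U,V)c\|^2\ge\sum_l\mu_l|f(z_l)|^2\ge\frac14\Big|\int z^{j+1}f\,d\omega\Big|^2=\frac14\tau^{2j+2}.\qquad\square$$

The next result, proved in section 5, says that the hypothesis of Lemma 4.2 can be met within the Toeplitz structure, with $J$ almost as large as $n$.

**Proposition 4.3.** *Let $0<\delta<1$ and let $n$ be sufficiently large in terms of $\delta$. For each even $h\in[n/3,2n/3]$ there are real symmetric reflections $U$ and $V$ of order $n$ such that:*

1. *$U$ is circulant and $V$ is skew-circulant;*
2. *both have the eigenvalue $1$ with multiplicity $h$;*
3. *every open arc of the unit circle of length $n^{-1+\delta}$ contains an eigenvalue of $VU$.*

**Theorem 4.4.** *Let $0<\delta<1$ and $n\ge n_0(\delta)$. Let $\theta=a+b>0$, $w>0$ and $\kappa_*=1+w/\theta$. There is a real symmetric Toeplitz matrix $A$ of order $n$, with*
$$\lambda(C_A)=\lambda(S_A)=\{a,a+w\},\qquad 2a\in\lambda(A),$$
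*that has the following property. For every Hermitian Toeplitz $B$ with $2b\in\lambda(B)$, there is a matrix $C$ of rank one such that*
$$\|C-AX-XB\|_F\ge\tfrac12\,\tau(\kappa_*)^{j+1}\|C\|_F$$
*whenever $X$ is produced by a CSCS-type method in $j\le n^{1-\delta}$ half-steps. One may take $B=2bI$, and one may take $B=A$ when $a=b$.*

*Proof.* Apply Proposition 4.3 with $\delta/2$ and an even $h>n/2$. For large $n$, Lemma 4.2 then applies with $J=\lfloor n^{1-\delta}\rfloor+1$. Put
$$C_A=aI+\tfrac w2(I-U),\qquad S_A=aI+\tfrac w2(I-V),\qquad A=C_A+S_A. \tag{4.4}$$
The two factors have equal traces and hence equal diagonals, so they form the splitting of $A$. Since $h>n/2$, the matrices $U$ and $V$ fix a common nonzero vector. Thus $2a\in\lambda(A)$.

The matrix $A+2bI$ is the matrix $G$ of Lemma 4.2 for $\zeta_1=\theta$ and $\zeta_2=\theta+w$. Equation (4.1) gives $\tau=\tau(\kappa_*)$. Take $c$ from that lemma and a unit vector $v$ with $Bv=2bv$. Set $C=cv^*$.

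The spectral projectors of $C_A$ and $S_A$ are $\frac12(I\pm U)$ and $\frac12(I\pm V)$. By induction, every column of $Y_j$ in Definition 2.2 has the form $\Phi(U,V)c$ with $\deg\Phi\le j$. The same is then true of $Xv$. Finally,
$$\|C-AX-XB\|_F\ge\|(C-AX-XB)v\|=\|c-GXv\|,$$
and Lemma 4.2 completes the proof. $\square$

The range of $j$ is nearly the largest possible. For $B=2bI$, conjugate gradients terminate within $2n$ half-steps.

Together, Theorems 4.1 and 4.4 give our main result.

**Corollary 4.5.** *For $\kappa_*>5$ and $0<\varepsilon<\frac12$,*
$$\frac{\sqrt{\kappa_*-1}}2\ln\frac1{2\varepsilon}-1\ \le\ N(\varepsilon)\ \le\ \frac{\sqrt{\kappa_*}}2\left(\ln\frac1\varepsilon+9\left\lceil\frac{\ln(1/\varepsilon)}{\ln\big((\kappa_*-1)/4\big)}\right\rceil\right).$$
*In particular, $N(\varepsilon)=\big(\frac12+o(1)\big)\sqrt{\kappa_*}\ln(1/\varepsilon)$ as $\kappa_*\to\infty$ and $\varepsilon\to0$.*

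*Proof.* For the lower bound we may assume $w=w_A$, transposing (1.1) if necessary. Apply Theorem 4.4 with $B=2bI$ and $n$ arbitrarily large, and use (2.3).

For the upper bound, let $L$ be the ceiling in the statement, so that $\varepsilon^{1/L}\ge4/(\kappa_*-1)$. Choose
$$\nu=\lceil\sqrt{\kappa_*}\,\rceil,\qquad k=\big\lceil\tfrac14\sqrt{\kappa_*}\,\ln(4\varepsilon^{-1/L})\big\rceil .$$
By (2.3), $\tau(\kappa_*)^{2k}\le\frac14\varepsilon^{1/L}$. Theorem 4.1 shows that each cycle multiplies the residual norm by at most $\varepsilon^{1/L}$. The cost of $L$ cycles is
$$2L(k+\nu)\le\frac{\sqrt{\kappa_*}}2\Big(\ln\frac1\varepsilon+L\big(\ln4+4+8/\sqrt{\kappa_*}\big)\Big),$$
and $\ln4+4+8/\sqrt5<9$. $\square$

For large $\kappa_*$, the best possible gain over the worst-case rate of (2.1) is therefore $(1+o(1))\sqrt{\kappa/\kappa_*}$. This tends to $\sqrt2$ when $w_A=w_B$. It tends to 1 when $w_B=0$, which includes a single Toeplitz linear system.

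**Remark 4.6.** The comparison is unchanged if the constant shift in (2.1) is tuned to each pair $(A,B)$. Build $A$ and $B$ by (4.4) from the same $U$ and $V$, with parameters $a,w_A$ and $b,w_B$. By Proposition 4.3, there are invariant planes (4.2) with $z\to1$ as $n\to\infty$. On the tensor square of such a plane, $\widetilde C$ and $\widetilde S$ tend to the same Hermitian $4\times4$ matrix, whose extreme eigenvalues are $\theta$ and $\kappa\theta$. The restriction of $E_\gamma$ depends continuously on these two matrices and on $\gamma\in[0,\infty]$. Together with Theorem 2.1, this gives $\inf_\gamma\rho(\mathscr M_\gamma)\to\tau(\kappa)^2$.

**Remark 4.7.** Consider a Kronecker sum of $d$ Hermitian Toeplitz matrices whose factors have spectra in $[a_i,a_i+w]$, with $\theta=\sum a_i>0$. For $x_i\in[0,w]$,
$$\sum_ix_i-w\le\Big(1-\frac1d\Big)\sum_ix_i,\qquad \sum_ix_i-w\le\frac1w\sum_{i<l}x_ix_l .$$
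The second inequality is affine in each variable, so it suffices to check it at the vertices of the cube. The proof of Lemma 3.1 now gives the constant $d/(2w)$. With $\Lambda=2d\theta\kappa_*$, the bound of Theorem 4.1 becomes
$$\frac{d\kappa_*}{\nu^{2}}\Big(\tau(\kappa_*)^{2k}+\frac d{\kappa_*-1}\Big).$$
The lower bound carries over by taking $d-1$ of the matrices to be scalar. For fixed $d$, the optimal count is again $(\frac12+o(1))\sqrt{\kappa_*}\ln(1/\varepsilon)$. Here $\kappa=1+dw/\theta$, so the sharp asymptotic gain is $\sqrt d$.

Finally we turn to non-Hermitian matrices, about which only the rectangle $\Omega$ is known.

**Theorem 4.8.** *Let $\Omega$ and $\sigma^\star>0$ be as in Theorem 2.1. Let $0<\delta<1$, let $n\ge n_0(\delta)$ be a multiple of 4, and let $m\ge1$. There is an equation (1.1) with Toeplitz $A$, $B=0$, $C\ne0$ and $\lambda(\widetilde C)\cup\lambda(\widetilde S)\subset\Omega$ on which every CSCS-type method satisfies*
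$$\|C-AX-XB\|_F\ge\tfrac12\tau^{j+1}\|C\|_F$$
*after $j\le n^{1-\delta}$ half-steps. Here $\tau^2=\sigma^\star$ if $\eta=0$ or $\eta\ge\tilde\eta$, and $\tau^2\ge(\sigma^\star)^{2/\sqrt3}$ in all cases.*

*Proof.* Apply Proposition 4.3 with $\delta/2$ and $h=n/2$. Let $\zeta_1=\theta_{\min}+\mathrm i\eta$, and let $\zeta_2\neq\zeta_1$ be either $\theta_{\min}-\mathrm i\eta$ or $\theta_{\max}-\mathrm i\eta$. With $g=(\zeta_1-\zeta_2)/2$, put
$$C_A=\tfrac12(\zeta_1+\zeta_2)I+gU,\qquad S_A=\tfrac12(\zeta_1+\zeta_2)I+\bar gV .$$
These matrices have equal diagonals. Since $\zeta_1+\zeta_2$ is real, their spectra lie in $\Omega$ and their sum is $G$. The proof of Theorem 4.4 gives the stated inequality, with $\tau$ defined by (4.1).

Write $s=2\tau/(1-\tau^2)$ and $s^\star=2\sqrt{\sigma^\star}/(1-\sigma^\star)$. If $\eta\ge\tilde\eta$, then $s^\star=\eta/\theta_{\min}$, and the first choice of $\zeta_2$ gives $s=s^\star$.

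If $\eta<\tilde\eta$, put $t=\eta^2/(\theta_{\min}\theta_{\max})<\frac12$. Then
$$s^\star=\frac{\sqrt{(\theta_{\max}-\theta_{\min})^2+4\eta^2}}{2\sqrt{\theta_{\min}\theta_{\max}(1-t)}},$$
and the numerator is at most $\theta_{\max}$. For $t\le\frac14$ use the second choice of $\zeta_2$. It gives $s=s^\star\sqrt{1-t}$, which equals $s^\star$ when $\eta=0$. For $t>\frac14$ use the first choice, which gives $s\ge2s^\star\sqrt{t(1-t)}$.

In both cases $s\ge\frac{\sqrt3}2s^\star$. By the concavity of $\operatorname{arsinh}$ on $[0,\infty)$,
$$\ln\frac1\tau=\operatorname{arsinh}\frac1s\le\frac2{\sqrt3}\operatorname{arsinh}\frac1{s^\star}=\frac1{\sqrt3}\ln\frac1{\sigma^\star}.\qquad\square$$

## 5. Construction of the examples

In this section we prove Proposition 4.3. We first realize one prescribed eigenvalue accurately with matrices of small order. We then place many of these small examples in disjoint frequency windows of one large pair.

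For $t\in\frac12\mathbb Z$ let
$$\varphi_t^{(p)}=p^{-1/2}\big(e^{2\pi\mathrm itl/p}\big)_{l=0}^{p-1}.$$
The vectors with $t\in\mathbb Z$, taken modulo $p$, form an orthonormal eigenbasis of the circulant matrices of order $p$. Those with $t\in\mathbb Z+\frac12$ do the same for the skew-circulant matrices.

A *pattern of order $p$* is a $p$-periodic function $s:\frac12\mathbb Z\to\{\pm1\}$. It defines a circulant reflection $U$ and a skew-circulant reflection $V$ by
$$U\varphi_t^{(p)}=s(t)\varphi_t^{(p)}\quad(t\in\mathbb Z),\qquad V\varphi_t^{(p)}=s(t)\varphi_t^{(p)}\quad(t\in\mathbb Z+\tfrac12).$$

The first lemma uses the classical cancellation property of the Prouhet–Thue–Morse signs [3].

**Lemma 5.1.** *For every integer $q\ge1$ there are constants $K$ and $M_0$ with the following property. Let $M\ge M_0$ be an integer, let $0<\psi\le\pi/2$, and let $p=\lceil M^3/\psi\rceil$. Then there is a pattern of order $p$ for which $VU$ has eigenvalues $e^{\pm\mathrm i\psi'}$ with $|\psi'-\psi|\le KM^{-q}$.*

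*Proof.* The constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ are positive and depend only on $q$. Note that $p\ge M^3/2$.

*Step 1: reduction to a positive matrix.* Let $\mathcal X\subset\mathbb Z$ and $\mathcal Y\subset\mathbb Z+\frac12$ be nonempty subsets of $[\beta p,p/5]$, where $\beta>0$ is an absolute constant fixed below. Let $P$ and $Q$ be the orthogonal projectors onto the spans of $\{\varphi^{(p)}_{-x}:x\in\mathcal X\}$ and $\{\varphi^{(p)}_y:y\in\mathcal Y\}$. Take $U=2P-I$ and $V=I-2Q$. Summing a geometric series gives
$$\big(\varphi^{(p)}_{-x}\big)^*\varphi^{(p)}_y=\frac{\mathrm i\,e^{-\mathrm i\pi(x+y)/p}}{p\sin(\pi(x+y)/p)}.$$
The phases factor into diagonal unitary matrices. Hence $\mu(\mathcal X,\mathcal Y):=\|QP\|^2$ is the largest eigenvalue of
$$\Gamma=\sum_{y\in\mathcal Y}H(y),\qquad H(y)_{x,x'}=\frac1{p^2}\csc\frac{\pi(x+y)}p\,\csc\frac{\pi(x'+y)}p\quad(x,x'\in\mathcal X).$$
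If $0<\mu<1$, a pair of leading singular vectors of $QP$ spans a plane invariant under $P$ and $Q$. On this plane $VU$ is a rotation through an angle $\psi'$ with $\sin^2(\psi'/2)=\mu$.

Put $\mu_0=\sin^2(\psi/2)\le\frac12$. It suffices to achieve
$$0\le\mu_0-\mu\lesssim M^{-q}\mu_0 . \tag{5.1}$$
Indeed, (5.1) gives $\sqrt{\mu_0}-\sqrt\mu\lesssim M^{-q}$, and $\arcsin$ is Lipschitz on $[0,1/\sqrt2]$.

Let $\mathcal X_{\max}$ and $\mathcal Y_{\max}$ consist of all points of $\mathbb Z$ and of $\mathbb Z+\frac12$, respectively, in $[\beta p,p/10]$. Put $R=\ln(1/(10\beta))$. Using $\sin u\le u$, the test vectors $(x^{-1/2})$ and $(y^{-1/2})$, and Riemann sums, we get
$$\liminf_{p\to\infty}\mu(\mathcal X_{\max},\mathcal Y_{\max})^{1/2}\ge\frac1R\int_0^R\!\!\int_0^R\frac{du\,dv}{2\pi\cosh((u-v)/2)}.$$
The right-hand side tends to 1 as $R\to\infty$. Fix $\beta$ so that $\mu(\mathcal X_{\max},\mathcal Y_{\max})>\frac12$ for all large $p$.

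*Step 2: switches.* Let $d=|\mathcal X|$. All entries of $\Gamma$ are $\asymp|\mathcal Y|p^{-2}$. Consequently
$$\mu(\mathcal X,\mathcal Y)\asymp d\,|\mathcal Y|\,p^{-2}, \tag{5.2}$$
and the eigenvalue equation shows that all entries of the unit Perron vector are $\asymp d^{-1/2}$.

Suppose that a change of $\mathcal Y$ increases every entry of $\Gamma$ by an amount $\asymp\alpha$. The increase of $\mu$ lies between the values of the quadratic form of the increment at the old and the new Perron vector. It is therefore $\asymp d\alpha$.

Put $\ell=\lfloor p/M\rfloor$. For $0\le i\le q$, a *switch of order $i$* based at $y\in\mathbb Z+\frac12$ is the set of points $y+l\ell$, $0\le l<2^i$, assumed to lie in $[\beta p,p/5]$. It is *on* if, among these points, $\mathcal Y$ contains exactly those for which $l$ has an even binary digit sum. It is *off* if $\mathcal Y$ contains exactly the others. A switch of order 0 is a single point, which is on when it belongs to $\mathcal Y$.

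Let $\mathsf T$ denote translation of the argument by $\ell$. Turning a switch of order $i$ from off to on adds to $\Gamma$ the matrix
$$\prod_{e=0}^{i-1}\big(1-\mathsf T^{2^e}\big)H(y)=\int_0^{\ell}\!\cdots\!\int_0^{2^{i-1}\ell}(-1)^iH^{(i)}(y+u_1+\dots+u_i)\,du_i\cdots du_1 .$$
The Taylor series of $\sec$ has positive even coefficients and zero odd coefficients. Thus $(-1)^i\csc^{(i)}>0$ on $(0,\pi/2)$. Our arguments lie in $[2\pi\beta,2\pi/5]$, so Leibniz's rule and compactness show that all entries of $(-1)^iH^{(i)}$ are $\asymp p^{-2-i}$.

Hence there are $c_1,c_2>0$, depending only on $q$, such that turning on a switch of order $i$ increases $\mu$ by an amount in
$$\big[c_1dM^{-i}p^{-2},\ c_2dM^{-i}p^{-2}\big]. \tag{5.3}$$
This holds for every nonempty $\mathcal Y$ in which that switch is off.

*Step 3: the starting configuration.* Let $D=\lceil c_2/c_1\rceil$. Take $DM$ switches of each order $1,\dots,q$, based at the first $qDM$ points of $\mathbb Z+\frac12$ above $p/10$. For large $M$ we have $qDM\le\ell$ and $2^q\ell\le p/10$. The switches are then disjoint and lie in $(p/10,p/5]$. Let $\mathcal Y_0$ be the set obtained by putting them all off, so that $|\mathcal Y_0|\asymp M$. The points of $\mathcal Y_{\max}$ serve as the switches of order 0.

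Let $\mathcal X_d$ consist of the first $d$ points of $\mathcal X_{\max}$. Choose the least $d\ge1$ with $\mu(\mathcal X_d,\mathcal Y_0\cup\mathcal Y_{\max})\ge\mu_0$; it exists by Step 1. We claim that, for large $M$,
$$\mu(\mathcal X_d,\mathcal Y_0)\le\mu_0 .$$
By (5.2), the left-hand side is $\asymp dMp^{-2}$. If $d=1$, the claim follows from $\mu_0\ge\psi^2/\pi^2\ge M^6/(\pi p)^2$. If $d>1$, the minimality of $d$ and (5.2) give $\mu_0\gtrsim d/p$, and the claim follows from $M/p\le2M^{-2}$. In particular, $dp^{-2}\lesssim\mu_0$.

*Step 4: greedy adjustment.* Start from $(\mathcal X_d,\mathcal Y_0)$. For $i=0,1,\dots,q$, turn on the switches of order $i$ one at a time. End stage $i$ when the next switch would make $\mu>\mu_0$, or when none is left. We show that after stage $i$,
$$0\le\mu_0-\mu\le c_2dM^{-i}p^{-2}.$$
If a switch is left, this follows from (5.3). If none is left, then $\mu\ge\mu_0$, and so $\mu=\mu_0$. For $i=0$ this is due to the choice of $d$. For $i\ge1$, the total increase is at least $DM\cdot c_1dM^{-i}p^{-2}\ge c_2dM^{1-i}p^{-2}$, which covers the deficit left by stage $i-1$.

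The case $i=q$ gives (5.1). $\square$

**Lemma 5.2.** *Let $s_0$ be a pattern of order $p$ with reflections $U_0,V_0$, and let $s$ be a pattern of order $n$ with reflections $U,V$. Suppose that $s(t)=s_0(t)$ on the window $|t-\xi|\le Mp$, where $\xi\in p\mathbb Z$, $M\ge1$ and $2Mp<n$. Then, for every $q\ge1$, each eigenvalue of $V_0U_0$ is within $K_q\,pM^{-2q}$ of an eigenvalue of $VU$. The constant $K_q$ depends only on $q$.*

*Proof.* Fix a smooth function $\chi$ with compact support in $(0,1)$ and $L^2$ norm 1. For $v\in\mathbb C^p$ define
$$f_v(x)=\sqrt p\,e^{2\pi\mathrm i\xi x}\sum_{l=0}^{p-1}v_l\,\chi(px-l),\qquad Wv=n^{-1/2}\big(f_v(l/n)\big)_{l=0}^{n-1}.$$
Then $\|f_v\|_{L^2(0,1)}=\|v\|$. With $\hat f(t)=\int f(x)e^{-2\pi\mathrm itx}dx$, the assumption $\xi\in p\mathbb Z$ gives
$$\hat f_v(t)=\hat\chi\Big(\frac{t-\xi}p\Big)\,\big(\varphi_t^{(p)}\big)^*v. \tag{5.4}$$
The exponentials with frequencies in $\mathbb Z$ form an orthonormal basis of $L^2(0,1)$, and so do those with frequencies in $\mathbb Z+\frac12$. Both expansions of $f_v$ converge absolutely and uniformly. Therefore
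$$Wv=\sum_{t\in\mathbb Z}\hat f_v(t)\varphi_t^{(n)}=\sum_{t\in\mathbb Z+\frac12}\hat f_v(t)\varphi_t^{(n)}. \tag{5.5}$$

Let $\Theta$ be the sum of $|\hat\chi((t-\xi)/p)|$ over all $t\in\frac12\mathbb Z$ outside the window. The rapid decay of $\hat\chi$ gives $\Theta=O_q(pM^{-2q})$.

By (5.4), $\hat f_{U_0v}(t)=s_0(t)\hat f_v(t)$ on $\mathbb Z$, and likewise for $V_0$ on $\mathbb Z+\frac12$. For a unit vector $v$, (5.5) now yields
$$\|UWv-WU_0v\|\le2\Theta,\qquad\|VWv-WV_0v\|\le2\Theta,\qquad\|Wv\|\ge1-2\Theta .$$
The last bound uses Parseval's identity and the orthonormality of the vectors $\varphi_t^{(n)}$ with integer $t$ in the window.

If $V_0U_0v=zv$, it follows that $\|(VU-zI)Wv\|\le4\Theta$. Since $VU$ is normal, the distance from $z$ to $\lambda(VU)$ is at most $8\Theta$ when $\Theta\le\frac14$. For larger $\Theta$ this bound is trivial. $\square$

*Proof of Proposition 4.3.* Put
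$$M=\lceil n^{\delta/6}\rceil,\qquad q=\lceil6/\delta\rceil,\qquad L=\lceil4n^{1-\delta}\rceil,\qquad\psi_l=\frac{\pi l}{2L}\quad(1\le l\le L).$$
Then $M^{-q}\le1/n$. All implied constants below depend only on $\delta$.

Lemma 5.1 gives a pattern of order $p_l=\lceil M^3/\psi_l\rceil$ whose product of reflections has eigenvalues within $O(1/n)$ of $e^{\pm\mathrm i\psi_l}$. Reversing its signs on $\mathbb Z+\frac12$ gives a second pattern, with eigenvalues within $O(1/n)$ of $-e^{\pm\mathrm i\psi_l}$.

Reserve an interval of length $(2M+2)p_l$ for each of these $2L$ patterns. Its interior contains a window of radius $Mp_l$ centred at a multiple of $p_l$. The total length required is
$$O\Big(M\sum_lp_l\Big)=O(M^4L\ln L)=O(n^{1-\delta/3}\ln n).$$
For large $n$, the windows can thus be placed disjointly in $(0,n/8)$. On each window, let $s$ agree with the corresponding pattern.

Each of $\mathbb Z$ and $\mathbb Z+\frac12$ has at least $n/2-1$ points in $(0,n/2)$. At most $n/8+1$ of them have been assigned a sign. Since $n/6\le h/2\le n/3$, for large $n$ we can complete the assignment with exactly $h/2$ plus signs in each of the two sets.

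Put $s(0)=s(n/2)=-1$, and extend $s$ to an even $n$-periodic function. The resulting reflections are real symmetric, because $\varphi_{-t}^{(n)}$ is the conjugate of $\varphi_t^{(n)}$. They have properties 1 and 2.

By Lemma 5.2 and $p_l\le n$, the matrix $VU$ has an eigenvalue within $O(1/n)$ of each of the points $\pm e^{\pm\mathrm i\psi_l}$, for all four choices of signs. Consecutive points are at most $\pi/L\le\frac\pi4n^{-1+\delta}$ apart. Property 3 follows for large $n$. $\square$

## 6. Conclusions

We have determined, to leading order, the worst-case cost of CSCS-type methods for Hermitian Toeplitz Sylvester equations with given spectral intervals and $\theta>0$. The cost is governed by the larger of the two spectral widths, whereas the iteration of [8] is governed by their sum. For equal widths, clipping and smoothing gain an asymptotic factor $\sqrt2$. No choice of shifts, spectral multipliers or Krylov acceleration gains more.

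The gain is approached slowly. For $w_A=w_B$, the rate guaranteed by Theorem 4.1 overtakes that of (2.1) only from about $\kappa_*=10^6$, and we have made no numerical experiments. The lower bound uses specially constructed matrices, so it does not rule out faster convergence for banded problems such as those tested in [8].

Two non-Hermitian questions remain open. One is whether the factor $2/\sqrt3$ in Theorem 4.8 can be removed when $0<\eta<\tilde\eta$. The other is the sharp gain when separate rectangles are known for the factors of $A$ and of $B$.
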